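# Sample Complexity of Safety Certificates for Infinite Networks with Unknown Topologies and Product Unsafe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite networks with unknown models and interconnection topologies can be certified safe by composing storage certificates learned from subsystem data. This paper asks how much data is required when the certificate may take *any* form. We consider heterogeneous discrete-time subsystems with $n$ states, $p$ internal inputs, a known Lipschitz bound $L>1$, and common box-shaped initial and unsafe sets. The network is unsafe when all subsystems are unsafe at once, and the data are noise-free transitions of individual subsystems. Among networks that remain safe under arbitrary internal inputs and perturbations of size $\varepsilon$, we show that the smallest certifying data set has worst-case size $\exp\big(\Theta(\sqrt{\varepsilon^{-n}\ln(1/\varepsilon)})\big)$ as $\varepsilon\to0$, for each fixed $n\ge2$. For $n=1$, its size is of order $\varepsilon^{-(p+3)}$, up to a factor $\ln^2(1/\varepsilon)$. The lower bounds apply to every method with a correctness guarantee. The upper bounds hold even when all subsystems are different, and concern the size of the certifying data set rather than the search for it.

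## 1 Introduction

Infinite networks are used to model traffic systems, buildings, and swarms whose size has no known bound. When neither the subsystem models nor the interconnection topology is available, safety has to be established from data. Zaker, Nejati and Lavaei (2025) do this by learning a storage certificate for each subsystem and forming a weighted sum, which serves as a barrier certificate (Prajna & Jadbabaie 2004). For a subsystem with $n$ states and $p$ internal inputs, sampling at resolution $\varepsilon$ takes on the order of $\varepsilon^{-(n+p)}$ samples. Their conditions are only sufficient, which raises the question of whether a better certificate could handle every robustly safe network at a comparable total cost.

In that framework, the unsafe set of the network is the product of the local unsafe sets, so subsystems can take turns keeping the network safe. For example, suppose that one subsystem is outside its unsafe set at even times and another at odd times. The network is then safe even if neither subsystem is. Similarly, $P$ clocks of period $P$ with different phases form a safe network in which every phase has to be checked.

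A robust periodic orbit in an $n$-dimensional cube has only $O(\varepsilon^{-n})$ distinguishable points, which suggests that this effect is mild. However, when the internal input is unknown, the *set* of possible states acts as the clock, and its period can be far longer.

**Key contribution.** We fix a Lipschitz bound $L>1$ and any disjoint initial and unsafe boxes with nonempty interiors. We consider all heterogeneous networks that avoid the product unsafe set under arbitrary internal inputs and perturbations of size $\varepsilon$. Theorem 6.1 gives the following worst-case requirements for certifying them from noise-free subsystem transitions, as $\varepsilon\to0$.

| Dimension | Subsystems sampled | Total samples |
|---|---|---|
| $n=1$, up to a factor $\ln^2(1/\varepsilon)$ | $\varepsilon^{-2}$ | $\varepsilon^{-(p+3)}$ |
| fixed $n\ge2$ | $\exp\Theta\big(\sqrt{\varepsilon^{-n}\ln(1/\varepsilon)}\big)$ | $\exp\Theta\big(\sqrt{\varepsilon^{-n}\ln(1/\varepsilon)}\big)$ |

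A bounded amount of data therefore always suffices, even with infinitely many different subsystems. However, two states per subsystem already rule out every bound polynomial in $1/\varepsilon$. For comparison, the conditions of Zaker et al. (2025) can hold only if some *two* subsystems keep the network safe by themselves (Proposition 3.3).

**Previous studies on infinite networks.** The closest work is Zaker et al. (2025), whose network model, safety specification, and type of data we adopt. Aminzadeh et al. (2024) study data-driven safety with a known topology, and Zaker et al. (2026) study data-driven stabilization. These works give sufficient conditions. We are not aware of an earlier sample lower bound for the present problem, or of a uniform bound on the number of subsystems that need to be sampled.

**Previous data-driven studies.** Nejati et al. (2023) construct barrier certificates from samples and Lipschitz bounds; see Samari et al. (2026) for a survey. Alavi et al. (2026) treat product unsafe sets for finitely many monotone subsystems with a known interconnection matrix. Liu et al. (2026) prove a lower bound of order $(e^{LT}/r)^n$ for estimating the time-$T$ reachable set of one system to accuracy $r$ from independent samples. That bound concerns a different task and is polynomial in $1/r$ for a fixed horizon. Our notion of certifying data is an instance of data informativity (van Waarde et al. 2020).

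Our proofs use several known ideas:

- Finite abstraction of perturbed dynamics is standard (e.g., Asarin & Bouajjani 2001), as are linear-independence bounds for set systems.
- Hiding a perturbation between samples is the usual route to Lipschitz lower bounds (e.g., Bachoc et al. 2021).
- Cycles of prime lengths in unary automata appear in Stockmeyer & Meyer (1973) and Chrobak (1986).
- The evolution of connected sets under interval and tree maps has been studied in topological dynamics (e.g., Matviichuk 2011).
- The covering in Lemma 5.5 is modeled on the dense critical graphs of Toft (1970).

The main construction here realizes these long periods robustly, with fixed boxes and with any Lipschitz bound above one.

## 2 Problem Description

### 2.1 Notation

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^+=\{1,2,\dots\}$. Norms, distances, and Lipschitz constants refer to the maximum norm, and $e_1$ is the first unit vector. Asymptotic notation refers to $\varepsilon\to0$, with constants that may depend on $n,p,L,X_0,X_a$ below. We set
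$$\Lambda(\varepsilon):=\sqrt{\varepsilon^{-n}\ln(1/\varepsilon)}.$$
An *automaton* is a finite directed graph with designated initial and accepting states. It *accepts* $k\in\mathbb N$ if some walk with $k$ edges leads from an initial state to an accepting state.

### 2.2 Infinite Networks

Fix $n,p\in\mathbb N^+$, the state set $X=[0,1]^n$, the internal input set $D=[0,1]^p$, and a known constant $L>1$. The initial and unsafe sets $X_0,X_a\subset X$ are disjoint compact axis-parallel boxes with nonempty interiors.

**Definition 2.1.** An *infinite network* consists of subsystems
$$\Psi_i:\ x_i(k+1)=f_i(x_i(k),d_i(k)),\qquad i\in\mathbb N^+,$$
with $L$-Lipschitz maps $f_i:X\times D\to X$, together with a topology
$$d_i=\mathcal M_i\big((x_j)_{j\in\mathbf M_i}\big).$$
Here $\mathbf M_i\subset\mathbb N^+\setminus\{i\}$ is finite and $\mathcal M_i$ is any map into $D$. The network is *safe* if no trajectory starting in $\prod_iX_0$ ever enters $\prod_iX_a$.

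Both the maps $f_i$ and the topology are unknown. The next definition specifies what a correctness guarantee requires, without restricting the method.

**Definition 2.2.** A *data set* is a finite set of samples $(i,x,d,f_i(x,d))$, taken at arbitrary indices $i$ and points $(x,d)\in X\times D$. It is *certifying* if every infinite network whose maps agree with these samples is safe, whatever its topology.

## 3 Guards and Storage Certificates

We first formalize how one subsystem protects the network at a given time.

**Definition 3.1.** An *$\varepsilon$-trajectory* of a map $f$ is a sequence in $X$ with $x(0)\in X_0$ and
$$\|x(k+1)-f(x(k),d(k))\|\le\varepsilon$$
for some inputs $d(k)\in D$. The map *$\varepsilon$-guards* time $k$ if none of its $\varepsilon$-trajectories has $x(k)\in X_a$. A network has *margin* $\varepsilon$ if every time is $\varepsilon$-guarded by some $f_i$.

Equivalently, a network has margin $\varepsilon$ if it is safe under arbitrary internal inputs and perturbations of size $\varepsilon$. We study
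$$\mathcal N(\varepsilon):=\sup\,\min\,(\text{number of samples}),\qquad \mathcal H(\varepsilon):=\sup\,\min\,(\text{number of sampled subsystems}).$$
The suprema range over networks with margin $\varepsilon$, and the minima over their certifying data sets.

The following lemma shows that arbitrary internal inputs must be considered when the topology is unknown.

**Lemma 3.2.** *A data set with sampled indices $I$ is certifying if and only if, for all $L$-Lipschitz maps $(f_i')_{i\in I}$ agreeing with it, every time $k\ge1$ is $0$-guarded by one of these maps.*

**Proof.** Sufficiency is immediate, since $X_0\cap X_a=\emptyset$ takes care of $k=0$.

Conversely, suppose that for some $k\ge1$, each $f_i'$, $i\in I$, reaches $X_a$ at time $k$ under inputs $d_i(0),\dots,d_i(k-1)$. Give every unsampled subsystem the map $\psi(x,d)=z+\gamma(x-z)$, where $z$ is the center of $X_a$ and $\gamma\in(0,1)$ is so small that $\psi$ takes values in $X_a$. A trajectory $\xi$ of $\psi$ from $X_0$ lies in $X_a$ from time $1$ on and never repeats a state.

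Fix $j\notin I$. For $i\in I$, take $\mathbf M_i=\{j\}$ and choose $\mathcal M_i$ with $\mathcal M_i(\xi(t))=d_i(t)$ for $t<k$. The resulting network agrees with the data and is unsafe at time $k$. ∎

We now examine storage certificates in these terms. Under the hypotheses of Theorem 5.2 of Zaker et al. (2025), the estimates in its proof give functions $\mathbb B_i$ with
$$\mathbb B_i\le\sigma_i\ \text{on }X_0,\qquad \mathbb B_i\ge\phi_i\ \text{on }X_a,\qquad \mathbb B_i(f_i(x,d))\le\lambda\mathbb B_i(x)+\hat c_i\ \text{on }X\times D.\tag{3.1}$$
In their notation, $\lambda=\sup_i\lambda_i\in(0,1)$ and $\hat c_i=c_i^*+\eta^*_{\mathcal N_i}+\beta^*_{\mathcal N_i}+\mathcal L_i^2\theta_i$. Put $a_i=\sigma_i-\phi_i$ and $b_i=\hat c_i/(1-\lambda)-\phi_i$. Their conditions (5.1a), (5.1b), and (5.1d) give convergent series
$$\sum_i\mu_ia_i<0,\qquad \sum_i\mu_ib_i\le0,\qquad\text{with all }\mu_i>0.\tag{3.2}$$

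**Proposition 3.3.** *If (3.1) and (3.2) hold, there are two subsystems such that every time is $0$-guarded by one of them.*

**Proof.** Along any $0$-trajectory of $f_i$, (3.1) gives
$$\mathbb B_i(x(k))-\phi_i\le\lambda^ka_i+(1-\lambda^k)b_i.$$
Let $G_i$ be the set of times at which the right-hand side is negative, so that $f_i$ guards these times. By monotonicity in $k$, each $G_i$ is an initial or a final segment of $\mathbb N$. By (3.2), the sets $G_i$ cover $\mathbb N$.

Some $G_j$ is a nonempty final segment. Indeed, either some $b_j<0$, or all $b_i$ vanish and some $a_j<0$. Choose such a segment with the smallest first element $k_0$. If $k_0=0$, we are done. Otherwise, a set $G_i$ containing $k_0-1$ must be an initial segment, and $G_i\cup G_j=\mathbb N$. ∎

## 4 Data-Driven Construction of Safety Certificates

We now construct a certifying data set for every network with margin $\varepsilon$. Let $m=\lceil2L/\varepsilon\rceil$, and divide $X$ and $D$ into closed cubic cells of side $1/m$. For a subsystem $i$, sample $f_i$ at the center of each product cell $C\times E$, and call the value $x^+_{C,E}$. This takes $m^{n+p}$ samples.

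Form an automaton whose $q=m^n$ states are the cells of $X$. It has an edge $C\to C'$ whenever $\operatorname{dist}(x^+_{C,E},C')\le\varepsilon/4$ for some $E$. Cells meeting $X_0$ are initial, and cells meeting $X_a$ are accepting. Let $S_i$ be the set of times $k\ge1$ that it does not accept.

**Lemma 4.1.** *Every $L$-Lipschitz map agreeing with these samples $0$-guards all times in $S_i$. Moreover, $S_i$ contains every time $k\ge1$ that $f_i$ $\varepsilon$-guards.*

**Proof.** On $C\times E$, any such map is within $L/(2m)\le\varepsilon/4$ of $x^+_{C,E}$. Its $0$-trajectories therefore give walks in the automaton, which proves the first claim.

For the second, let $C_0,\dots,C_k$ be an accepting walk with $k\ge1$. Choose $x(t)\in C_t$ with $x(0)\in X_0$ and $x(k)\in X_a$, and choose $d(t)$ in an input cell witnessing the corresponding edge. Since cells have diameter at most $\varepsilon/2$,
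$$\|x(t+1)-f_i(x(t),d(t))\|\le\varepsilon/2+\varepsilon/4+\varepsilon/4.$$
Thus $f_i$ does not $\varepsilon$-guard $k$. ∎

We use the normal form of Chrobak (1986), with the correction of To (2009). It states that an automaton with $q$ states and one initial state is equivalent to one consisting of a path of $O(q^2)$ states that branches into disjoint cycles of total length at most $q$. The accepted set is therefore periodic from time $O(q^2)$ on, with period at most
$$F(q):=\max\{\operatorname{lcm}(r_1,\dots,r_s):r_1+\dots+r_s\le q\}.$$
Landau (1903) proved that $\ln F(q)\sim\sqrt{q\ln q}$.

**Lemma 4.2.** *Each $S_i$ is periodic from a common time $T=O(q^2)$ on, with a period at most $\Pi$. One can take $\Pi=F(q+1)$ in general, and $\Pi=q$ if $n=1$.*

**Proof.** The general statement follows from the normal form after adding a single new initial state.

Let $n=1$, and let $A_k$ be the set of cells reached after $k$ steps. Then $A_{k+1}=\Phi(A_k)$ for an inclusion-preserving map $\Phi$. Each $A_k$ is a nonempty block of consecutive cells. This holds for $A_0$. If it holds for $A_k$, then the intervals $x^+_{C,E}+[-\varepsilon/4,\varepsilon/4]$ with $C\in A_k$ have a connected union, because samples at adjacent product cells differ by at most $\varepsilon/2$. Hence it holds for $A_{k+1}$.

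There are at most $q^2$ blocks, so the sequence enters a cycle within $q^2$ steps. If a set $A$ on this cycle satisfies $A\subseteq\Phi^s(A)$, then the increasing chain $A\subseteq\Phi^s(A)\subseteq\Phi^{2s}(A)\subseteq\cdots$ returns to $A$, which forces equality. Distinct blocks on the cycle are therefore not nested, and so have distinct leftmost cells. The period is at most $q$. ∎

The periods may differ between subsystems, so selecting one guard for each time in a common period would be wasteful. A dimension count avoids this.

**Proposition 4.3.** *For every $\varepsilon>0$,*
$$\mathcal H(\varepsilon)\le T+\Pi^2,\qquad \mathcal N(\varepsilon)\le(T+\Pi^2)\lceil2L/\varepsilon\rceil^{n+p}.$$

**Proof.** For a network with margin $\varepsilon$, the sets $S_i$ cover $\mathbb N^+$ by Lemma 4.1. By Lemma 4.2, their indicator functions lie in the real vector space spanned by the indicators of single times below $T$ and of residue classes with modulus at most $\Pi$. This space has dimension at most $T+\Pi^2$.

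Select from the indicators of the $S_i$ a basis of their span. If all selected indicators vanished at some $k$, every indicator would vanish at $k$, which is impossible. The selected sets thus cover $\mathbb N^+$. By Lemmas 4.1 and 3.2, the samples of the selected subsystems are certifying. ∎

**Remark 4.4.** The data set can be found by inspecting subsystems in order, keeping one only if its indicator enlarges the current span, and stopping when the kept sets cover $\mathbb N^+$. This procedure terminates for every network with margin $\varepsilon$. The number of subsystems *inspected* has no uniform bound, since the only useful subsystem may have an arbitrarily large index.

## 5 Construction of Clock Subsystems

The lower bounds use subsystems of the following kind, where $M$ is an integer independent of $\varepsilon$.

**Definition 5.1.** An $L$-Lipschitz map is a *clock* for the residue class $a\bmod m$ if

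1. it $\varepsilon$-guards every time not of the form $1+Mt$, $t\in\mathbb N$;
2. it $\varepsilon$-guards $1+Mt$ for every $t\equiv a\pmod m$;
3. it $0$-guards $1+Mt$ for only finitely many $t\not\equiv a\pmod m$.

### 5.1 Embedding Lattice Dynamics

A *complex* is a finite union of vertices and closed unit edges of $\mathbb Z^n$. The next lemma turns dynamics on a complex into a robust subsystem. It spreads each step over $M$ time steps to bring the Lipschitz constant down to $L$.

**Lemma 5.2.** *There are $M\ge2$ and $c_0>0$, independent of $\varepsilon$, with the following property. Let $1\le w\le c_0/\varepsilon$, let $K\subset[-w,w]^n$ be a complex, and let $g:K\to K$ be $138$-Lipschitz. Let $J_t,K_t\subseteq K$, $t\in\mathbb N$, be complexes such that $J_0\subseteq K_0$ is a single vertex or edge, and*
$$g(K_t)\subseteq K_{t+1},\qquad g(J_t)\supseteq J_{t+1}.$$
*Then there is an $L$-Lipschitz map $f:X\times D\to X$ that*

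1. *$\varepsilon$-guards every time not of the form $1+Mt$;*
2. *$\varepsilon$-guards $1+Mt$ whenever $K_t\subseteq\{y_1\ge1\}$;*
3. *does not $0$-guard $1+Mt$ whenever $J_t$ meets $\{y_1\le0\}$.*

**Proof.** *Coordinates.* Since $X_a\ne X$, the center of some facet of $X_a$ is interior to $X$. Translate, permute, and reflect coordinates so that this center is the origin and $X_a\subseteq\{x_1\le0\}$. Choose $\varrho\in(0,1)$ such that $B=[-\varrho,\varrho]^n$ satisfies
$$B\subseteq X,\qquad B\cap\{x_1\le0\}\subseteq X_a,\qquad \operatorname{dist}(B,X_0)\ge2\varrho.$$

*A nearly isometric cycle.* Put $\kappa=\sqrt L$ and $\gamma=(1-1/\kappa)/2$. Let $M\ge2$ be a power of two with $\kappa^M\ge276$. For $0\le j<M$ with binary expansion $j=\sum_lj_l2^l$, define
$$o_j=\frac\varrho4\sum_lj_l\gamma^l\,e_1 .$$
These points carry a finite adding machine. If $l$ is the lowest digit in which $j$ and $j'$ differ, then
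$$\frac{\varrho\gamma^l}{4}\cdot\frac{1-2\gamma}{1-\gamma}\le\|o_j-o_{j'}\|\le\frac{\varrho\gamma^l}{4}\cdot\frac1{1-\gamma}.$$
Adding one modulo $M$ to both indices preserves $l$. Hence, with indices modulo $M$,
$$\|o_{j+1}-o_{j'+1}\|\le\kappa\|o_j-o_{j'}\|.\tag{5.1}$$

Let $\Delta>0$ be the least distance between these points, and set
$$\zeta=\frac\Delta4\min\Big\{1,\frac{L-\kappa}{\kappa+1}\Big\},\qquad c_0=\frac{\zeta}{8M\kappa^M},\qquad h=4M\varepsilon,\qquad \varphi_j(y)=o_j+\kappa^jhy.$$
Let $U_j$ be the image under $\varphi_j$ of the closed $\frac14$-neighborhood of $K$. Every point of $U_j$ is within $2w\kappa^Mh\le\zeta$ of $o_j$. The sets $U_j$ are therefore disjoint subsets of $B$, and $U_j\cap X_a=\emptyset$ for $j\ge1$.

*The map.* Let $\rho:\mathbb R\to\mathbb R$ equal $s$ on $[s-\frac14,s+\frac14]$ for each integer $s$, and be affine in between. Applied coordinatewise, $\rho$ is $2$-Lipschitz. It maps every complex onto itself, and maps the $\frac14$-neighborhood of a complex into that complex. Let $\iota:D\to J_0$ be constant if $J_0$ is a vertex, and let it parametrize $J_0$ by the first input coordinate if $J_0$ is an edge. Define
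$$
\begin{aligned}
f(x,d)&=\varphi_0(\iota(d)) &&\text{on }X_0\times D,\\
f(\varphi_j(y),d)&=\varphi_{j+1}(y) &&\text{on }U_j\times D,\quad j<M-1,\\
f(\varphi_{M-1}(y),d)&=\varphi_0(g(\rho(y))) &&\text{on }U_{M-1}\times D.
\end{aligned}\tag{5.2}
$$
The Lipschitz constants on these pieces are at most $h\le1$, $\kappa$, and $276\kappa^{1-M}\le\kappa$, respectively.

If $x\in U_j$ and $x'\in U_{j'}$ with $j\ne j'$, then $\|x-x'\|\ge\Delta/2$, and (5.1) gives
$$\|f(x,d)-f(x',d')\|\le\kappa\|x-x'\|+2(\kappa+1)\zeta\le L\|x-x'\|.$$
If $x\in X_0$ and $x'\in U_j$, the arguments are at least $2\varrho$ apart and the values are at most $2\varrho$ apart. Thus (5.2) is $L$-Lipschitz on its domain.

Extend each coordinate $f^l$ by the formula $z\mapsto\inf_{z'}\{f^l(z')+L\|z-z'\|\}$ of McShane (1934), and clip the result to $X$. This gives an $L$-Lipschitz map on $X\times D$.

*Trajectories.* Every $\varepsilon$-trajectory satisfies, for $t\in\mathbb N$ and $0\le j<M$,
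$$\operatorname{dist}\big(\varphi_j^{-1}(x(1+Mt+j)),K_t\big)\le\frac{j+1}{4M}.\tag{5.3}$$
This follows by induction. Each perturbation adds at most $\varepsilon/h=1/(4M)$ in the coordinate $y$. At $j=M-1$, the map $\rho$ removes the accumulated error, and $g$ maps $K_t$ into $K_{t+1}$. Claims 1 and 2 follow from (5.3).

Finally, every point of $\varphi_0(J_t)$ is reached by a $0$-trajectory at time $1+Mt$, because $\iota$ is onto and $g(\rho(J_t))\supseteq J_{t+1}$. This proves claim 3. ∎

### 5.2 Subsystems with at Least Two States

We begin with automata that have a very long period but only short edges.

**Lemma 5.3.** *Let $P$ be the product of the odd primes up to $Y\ge3$. For each residue $a\bmod P$, there is an automaton with states $0,\dots,Q-1$, where $Q=O(Y^2/\ln Y)$, such that:*

1. *it has one initial state, and its only accepting state is $0$;*
2. *each state $s$ has at most three successors, all in $[s-7,s+7]$;*
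3. *it accepts no $t\equiv a\pmod P$, and accepts every sufficiently large $t\not\equiv a\pmod P$.*

**Proof.** Arrange columns $0,\dots,\ell$ in consecutive blocks, one for each odd prime $r\le Y$. The block of $r$ consists of columns $b_r,\dots,b_r+(r-1)/2$. Place states $u_b$ and $v_b$ in each column $b$. For each integer $s$ with $|s|\le(r-1)/2$, place a state $c_{r,s}$ in column $b_r+|s|$.

The initial state is $u_0$ and the accepting state is $v_\ell$. Include the edges
$$u_b\to u_{b+1},\qquad v_b\to v_{b+1},\qquad u_{b_r}\to c_{r,0},\qquad c_{r,s}\to c_{r,s+1},$$
where $b<\ell$ and the index $s+1$ is taken modulo $r$. For each $j\in\{0,\dots,r-1\}$ with $\ell+2-j\not\equiv a\pmod r$, also include the exit edge
$$c_{r,-\lfloor j/2\rfloor}\to v_{b_r+\lceil j/2\rceil}.$$

An accepting walk uses exactly one exit edge. If it uses exit $j$ of prime $r$ after $\tau$ steps in the cycle, then $\tau\equiv-\lfloor j/2\rfloor\pmod r$, and its length is
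$$b_r+1+\tau+1+(\ell-b_r-\lceil j/2\rceil)\equiv\ell+2-j\pmod r.$$
All sufficiently large lengths in this residue class occur. The cycle of $r$ therefore contributes all sufficiently large $t\not\equiv a\pmod r$, and no $t\equiv a\pmod r$. The Chinese remainder theorem gives claim 3.

Each column has at most four states, each edge joins equal or adjacent columns, and each state has at most three successors. Numbering the states column by column, starting from $v_\ell$, gives claims 1 and 2. Finally, $Q\le2\sum_r(r+1)=O(Y^2/\ln Y)$ by the prime number theorem. ∎

**Example.** For $Y=7$, there are $33$ states and $P=105$. For $Y=100$, there are $2140$ states and $P>10^{36}$. □

Since $X_0$ and $D$ are connected, reachable sets are connected and cannot represent several automaton states by isolated points. We represent the states by the teeth of a comb instead.

**Proposition 5.4.** *Let $n\ge2$. For all sufficiently small $\varepsilon$, there is an integer $P$ with $\ln P=\Omega(\Lambda(\varepsilon))$ such that every residue class modulo $P$ has a clock.*

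**Proof.** *The comb.* Take an automaton from Lemma 5.3 and put $W=\lceil Q^{1/n}\rceil$. Traverse the grid $\{1,4,\dots,3W-2\}^n$ along a back-and-forth Hamiltonian path starting at $(1,\dots,1)$. Let $z_0,\dots,z_{Q-1}$ be its first $Q$ points, and let $\Gamma$ be the path joining them. Consecutive points are joined by three unit edges.

Attach a unit edge $I_s$, called a tooth, at each $z_s$. Let $I_0=[z_0,z_0-e_1]$. For $s\ge1$, choose a direction that differs from $-e_1$ and is not used by $\Gamma$ at $z_s$. Such a direction exists because $2n\ge4$.

The teeth are pairwise disjoint and meet $\Gamma$ only at their bases. The complex $K=\Gamma\cup\bigcup_sI_s$ lies in $[0,3W]^n$. All of it except $I_0$ lies in $\{y_1\ge1\}$, and the tip of $I_0$ has $y_1=0$.

*The dynamics.* Let $g$ be the identity on $\Gamma$. On $I_s$, starting from its base, let $g$ traverse the following walk at constant speed. Begin at $z_s$, follow $\Gamma$ to the base of the lowest-numbered successor of $s$, and then follow it to the base of the highest-numbered successor. On the second leg, go up and down the tooth of each successor. If $s$ has no successor, remain at $z_s$.

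This walk has length at most $21+42+6=69$ and stays within distance $22$ of $z_s$. Thus $g$ is continuous, is $69$-Lipschitz on each unit edge, and satisfies $\|g(y)-y\|\le23$.

If $y,y'$ lie on different edges with a common vertex $v$, then $\|y-v\|+\|v-y'\|\le2\|y-y'\|$. If they lie on disjoint edges, then $\|y-y'\|\ge1$, so $\|g(y)-g(y')\|\le47\|y-y'\|$. Hence $g$ is $138$-Lipschitz.

Let $A_t$ be the set of automaton states reached after $t$ steps, and put
$$J_t=\bigcup_{s\in A_t}I_s,\qquad K_t=\Gamma\cup J_t.$$
These complexes satisfy the inclusions in Lemma 5.2, and $J_0$ is a single edge. If $t$ is accepted, then $J_t$ contains $I_0$. Otherwise $K_t\subseteq\{y_1\ge1\}$. Lemma 5.2 therefore gives a clock for $a\bmod P$, provided that $3W\le c_0/\varepsilon$.

*The size.* Take $Y=c_1\Lambda(\varepsilon)$. Since $n\ge2$, we have $Y\ge1/\varepsilon$ for small $\varepsilon$, so $Q\le Cc_1^2\varepsilon^{-n}$ with an absolute constant $C$. For a sufficiently small fixed $c_1$, this gives $3W\le6Q^{1/n}\le c_0/\varepsilon$. The prime number theorem gives $\ln P\sim Y$. ∎

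### 5.3 Scalar Subsystems

For $n=1$, only short periods are available, so we combine many different moduli. In a finite covering of $\mathbb N$ by residue classes, call a class *essential* if it contains an integer that lies in no other class. By periodicity, it then contains infinitely many such integers.

**Lemma 5.5.** *For large $Y$, there is a finite covering of $\mathbb N$ by residue classes with moduli in $(Y^2/4,Y^2]$ that has $\Omega(Y^4/\ln^2Y)$ essential classes.*

**Proof.** By the prime number theorem, we can choose distinct primes $r_0,\dots,r_\nu,r_0',\dots,r_\nu'$ in $(Y/2,Y]$ with $\nu=\Omega(Y/\ln Y)$ and $\nu\le Y/2$. Put $j(s)=1+(s\bmod\nu)$. Take the following three types of classes:

1. $t\equiv s\pmod{r_0}$ and $t\equiv0\pmod{r_{j(s)}}$, for $0\le s<r_0$;
2. $t\equiv s\pmod{r_0'}$ and $t\equiv0\pmod{r'_{j(s)}}$, for $0\le s<r_0'$;
3. $t\equiv\alpha\pmod{r_j}$ and $t\equiv\alpha'\pmod{r'_{j'}}$, for $1\le j,j'\le\nu$ and nonzero residues $\alpha,\alpha'$.

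An integer outside the first two types is nonzero modulo some $r_j$ and some $r'_{j'}$ with $j,j'\ge1$. It therefore lies in a class of the third type.

Given a class of the third type, choose $t$ in it with $t\equiv j-1\pmod{r_0}$, $t\equiv j'-1\pmod{r_0'}$, and $t\equiv0$ modulo all remaining chosen primes. This integer lies in no other class. All classes of the third type are thus essential, and there are at least $\nu^2(Y/2-1)^2$ of them. ∎

We also need each scalar clock to require many samples.

**Proposition 5.6.** *Let $n=1$. There are constants $M,c_0,c>0$ such that, for small $\varepsilon$ and $2\le m\le c_0/\varepsilon$, every class $a\bmod m$ has a clock $f$ with the following property. Any set of fewer than $cm\varepsilon^{-p}$ samples of $f$ agrees with an $L$-Lipschitz map that $0$-guards $1+Mt$ for only finitely many $t\equiv a\pmod m$.*

**Proof.** Let $K=\{2-m,\dots,0,1\}$. Let $g$ be the cyclic permutation that descends through the odd points from $1$, ascends through the even points to $0$, and returns to $1$. It moves each point by at most $2$, so it is $5$-Lipschitz. Apply Lemma 5.2 with $J_t=K_t=\{g^{t-a}(1)\}$ and with $L_1=(1+L)/2$ in place of $L$. This gives a clock $f$. We use the notation of that proof.

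Put $R=\kappa h/(L-L_1)$, and take $\varepsilon$ so small that $R\le1/2$. Suppose that, for some $s\in K\setminus\{1\}$ and $d^*\in D$, no sample point is at distance less than $R$ from $(hs,d^*)$. Let $\tilde f$ be
$$f(x,d)+(L-L_1)\max\{0,\,R-\|(x,d)-(hs,d^*)\|\},$$
clipped to $X$. This map is $L$-Lipschitz and agrees with the samples. It sends $(\varphi_0(s),d^*)$ to $\varphi_1(s+1)$ instead of $\varphi_1(s)$.

Choose $d^\circ\in D$ with $\|d^\circ-d^*\|\ge1/2$, so that $\tilde f(\cdot,d^\circ)=f(\cdot,d^\circ)$. Apply $d^*$ at the first visit to $\varphi_0(s)$, and $d^\circ$ at all other times. This changes the phase of the cycle permanently. For every large $t\equiv a\pmod m$, the state at time $1+Mt$ then lies in $\varphi_0(K\setminus\{1\})\subseteq X_a$, as required.

If no such pair $(s,d^*)$ exists, the $R$-balls around the sample points cover the $m-1$ slices $\{hs\}\times D$. Each ball covers a total $p$-dimensional volume of at most $(2R/h+1)(2R)^p=O(\varepsilon^p)$ in these slices. There are then at least $cm\varepsilon^{-p}$ samples. ∎

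## 6 Sample Complexity across Infinite Networks

We now combine the preceding constructions into the main result.

**Theorem 6.1.** *Fix $n,p\ge1$, $L>1$, and boxes $X_0,X_a$ as in Section 2.2. There are constants $c,C>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*If $n\ge2$, then*
$$\exp\Big(c\sqrt{\varepsilon^{-n}\ln(1/\varepsilon)}\Big)\le\mathcal H(\varepsilon)\le\mathcal N(\varepsilon)\le\exp\Big(C\sqrt{\varepsilon^{-n}\ln(1/\varepsilon)}\Big).\tag{6.1}$$

*If $n=1$, then*
$$\frac{c\,\varepsilon^{-2}}{\ln^2(1/\varepsilon)}\le\mathcal H(\varepsilon)\le C\varepsilon^{-2},\qquad \frac{c\,\varepsilon^{-(p+3)}}{\ln^2(1/\varepsilon)}\le\mathcal N(\varepsilon)\le C\varepsilon^{-(p+3)}.\tag{6.2}$$

*The lower bounds hold already for networks with finitely many subsystem classes.*

**Proof.** The upper bounds follow from Lemma 4.2 and Proposition 4.3 with $q=\lceil2L/\varepsilon\rceil^n$. Indeed, $T+\Pi^2$ is $\exp(O(\Lambda(\varepsilon)))$ in general, and $O(\varepsilon^{-2})$ when $n=1$.

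For the lower bounds, take a finite covering of $\mathbb N$ by residue classes, each of which has a clock with the same $M$. Build a network from these clocks, using each at infinitely many indices, with any topology. By Definition 5.1, it has margin $\varepsilon$.

Fix an essential class, and choose a large $t$ that lies in this class only. No clock of another class $0$-guards $1+Mt$. By Lemma 3.2, every certifying data set must sample a subsystem of the fixed class. Hence $\mathcal H(\varepsilon)$ is at least the number of essential classes.

For $n\ge2$, use all $P$ classes from Proposition 5.4. They are all essential, which proves (6.1).

For $n=1$, use Lemma 5.5 with $Y=\sqrt{c_0/\varepsilon}$ and the clocks of Proposition 5.6. There are $\Omega(\varepsilon^{-2}/\ln^2(1/\varepsilon))$ essential classes, each of modulus $m=\Theta(1/\varepsilon)$. Suppose that the subsystems of one essential class together contribute fewer samples than the threshold in Proposition 5.6. Replace their maps by the map provided there. For a large $t$ lying in this class only, no sampled subsystem now $0$-guards $1+Mt$, so the data set is not certifying by Lemma 3.2. Each essential class therefore needs $\Omega(\varepsilon^{-(p+1)})$ samples, which proves (6.2). ∎

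No two subsystems guard all times in these networks. By Proposition 3.3, the conditions of Zaker et al. (2025) fail on them for every choice of basis functions, weights, and samples.

**Remark 6.2 (Randomization).** The lower bound in (6.1) persists for adaptive randomized tests. Suppose that a test accepts the constructed network with probability at least $2/3$, and every unsafe network with probability at most $1/3$. Replacing one class by the map $\psi$ and choosing the topology as in Lemma 3.2 gives an unsafe network with identical samples outside that class. The test must therefore sample each class with probability at least $1/3$, and uses at least $P/3$ samples in expectation.

**Remark 6.3 (Heterogeneity).** The clocks in Proposition 5.4 can be built on the same comb, and their maps $g$ then differ by at most $46$. Extension and clipping do not increase uniform distances, so all subsystem maps are within $46h=O(\varepsilon)$ of one another.

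In contrast, suppose that a network has margin $\varepsilon$ and all its maps are within $\varepsilon/2$ of $f_1$. Every $\varepsilon/2$-trajectory of $f_1$ is then an $\varepsilon$-trajectory of each $f_i$. Hence $f_1$ alone $\varepsilon/2$-guards all times, and $O(\varepsilon^{-(n+p)})$ samples suffice by Lemma 4.1.

**Remark 6.4 (Topology).** Knowing the topology can remove the cost in (6.1) for the constructed network. Orient $\iota$ so that $\iota(0)$ is the base of the initial tooth, and suppose it is known that all $\mathcal M_i\equiv0$. Then (5.3) holds with $\Gamma$ in place of $K_t$, and a grid of $O(\varepsilon^{-n})$ samples on $X\times\{0\}$ from one subsystem certifies safety.

This benefit does not extend to all networks. For small $\varepsilon$, one can parametrize the initial tooth by a coordinate of $x\in X_0$ instead of $d$. The resulting clocks ignore their inputs, so the lower bound in (6.1) holds for them even with a known topology.

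**Remark 6.5 (Contractive subsystems).** Theorem 6.1 fails for $0<L<1$. Choose $T=O(\ln(1/\varepsilon))$ with $L^T\le\varepsilon/2$, and take an $\varepsilon/2$-trajectory that reaches $X_a$ at a time $k\ge T$. Replay its last $T$ inputs and perturbations from a point of $X_0$, clipping to $X$. The endpoint changes by at most $L^T$, so adjusting the last step gives an $\varepsilon$-trajectory that reaches $X_a$ at time $T$.

An $\varepsilon$-guard of time $T$ therefore $\varepsilon/2$-guards all later times. Sampling guards of times $1,\dots,T$ on a grid gives $\mathcal N(\varepsilon)=O(\varepsilon^{-(n+p)}\ln(1/\varepsilon))$.

## 7 Conclusion

We bounded the number of subsystem samples needed to certify heterogeneous infinite networks with product unsafe sets, margin $\varepsilon$, and a Lipschitz bound $L>1$. For scalar subsystems, the worst-case size of a smallest certifying data set is $\varepsilon^{-(p+3)}$ up to logarithmic factors. For each fixed $n\ge2$, it is $\exp\big(\Theta(\sqrt{\varepsilon^{-n}\ln(1/\varepsilon)})\big)$, so no certificate can cover all such networks with polynomially many samples. The constant in this exponent, the logarithmic gap for $n=1$, and the case $L=1$ remain open.

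## References

Alavi, A., Zamani, M. & Jafarpour, S. (2026), 'Data-driven compositional safety verification of interconnected monotone systems', arXiv:2609.19396.

Aminzadeh, A., Swikir, A., Haddadin, S. & Lavaei, A. (2024), 'Compositional safety verification of infinite networks: A data-driven approach', *European Control Conference*.

Asarin, E. & Bouajjani, A. (2001), 'Perturbed Turing machines and hybrid systems', *IEEE Symposium on Logic in Computer Science*.

Bachoc, F., Cesari, T. & Gerchinovitz, S. (2021), 'Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates', *Advances in Neural Information Processing Systems* 34.

Chrobak, M. (1986), 'Finite automata and unary languages', *Theoretical Computer Science* 47, 149–158.

Landau, E. (1903), 'Über die Maximalordnung der Permutationen gegebenen Grades', *Archiv der Mathematik und Physik* (3) 5, 92–103.

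Liu, J., Tabbara, I., Sibai, H. & Mallada, E. (2026), 'On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity', arXiv:2607.18606.

Matviichuk, M. (2011), 'On the dynamics of subcontinua of a tree', arXiv:1108.2354.

McShane, E. J. (1934), 'Extension of range of functions', *Bulletin of the American Mathematical Society* 40, 837–842.

Nejati, A., Lavaei, A., Jagtap, P., Soudjani, S. & Zamani, M. (2023), 'Formal verification of unknown discrete- and continuous-time systems: A data-driven approach', *IEEE Transactions on Automatic Control* 68(5).

Prajna, S. & Jadbabaie, A. (2004), 'Safety verification of hybrid systems using barrier certificates', *Hybrid Systems: Computation and Control*.

Samari, B., Abate, A., Girard, A., Zamani, M., Nejati, A. & Lavaei, A. (2026), 'Data-driven formal methods for complex dynamical systems: A survey', arXiv:2607.27908.

Stockmeyer, L. J. & Meyer, A. R. (1973), 'Word problems requiring exponential time', *ACM Symposium on Theory of Computing*.

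To, A. W. (2009), 'Unary finite automata vs. arithmetic progressions', *Information Processing Letters* 109; arXiv:0812.1291.

Toft, B. (1970), 'On the maximal number of edges of critical $k$-chromatic graphs', *Studia Scientiarum Mathematicarum Hungarica* 5.

van Waarde, H. J., Eising, J., Trentelman, H. L. & Camlibel, M. K. (2020), 'Data informativity: A new perspective on data-driven analysis and control', *IEEE Transactions on Automatic Control* 65(11).

Zaker, M., Mironchenko, A., Nejati, A. & Lavaei, A. (2026), 'Data-driven global stabilization of unknown infinite networks', arXiv:2604.11024.

Zaker, M., Nejati, A. & Lavaei, A. (2025), 'Data-driven safety certificates of infinite networks with unknown models and interconnection topologies', arXiv:2507.10979.
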